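# EXACT COUNTS HURT: AVERAGE-CASE ACCURACY OF DENIABLE GROUP TESTING IN LARGE POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In deniable group testing, the results must confine the defective individuals to a short list while proving nobody defective. Each listed individual has to be absent from at least $\delta$ defective sets that fit the results. We ask how many non-defective individuals the list must contain on average when tests report counts up to a cap $\ell$.

Let the defective set be uniform among sets of at most $D$ out of $n$ individuals, with $\ell\le D$ and $\delta$ fixed and $n\to\infty$. For $\delta=1$ we give an algorithm that lists $O(D/(D-\ell+1))$ non-defective individuals on average, and we extend it to every $\delta$. We prove a lower bound for all adaptive algorithms, with any number of tests. It matches the algorithm within a factor $O(1/\varepsilon)$ when $\ell\le D-D^{\varepsilon}$, and within $O(\log D)$ for every $\ell$. Thus, for $\delta=1$, binary tests need one non-defective individual on the list, whereas exact counts need $\Omega(D/\log D)$. For exact counts and growing $D$, we also prove a lower bound of $D^{1-o(1)}$ whenever $n\ge D^{1+\alpha}$ for a fixed $\alpha>0$.

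## 1 INTRODUCTION

Group testing (Dorfman, 1943) locates a small set $S$ of defective elements by testing subsets of a large domain. A test may report whether it contains a defective element, how many it contains, or that number capped at some value $\ell$. When the goal is to identify $S$, a higher cap can only help, since the algorithm may ignore what it does not need.

Anonymous (2026) introduced *deniable* group testing, in which an observer sees all results and must remain unable to prove any element defective. Here unwanted information cannot be ignored. That paper bounds worst-case accuracy from below for monotonic algorithms, using defective sets of size at most $\ell$. It gives no lower bound on average-case accuracy. Its experiments treat a list of about $(\delta+1)|S|$ elements as the benchmark, and find that a higher cap usually helps the algorithm under study.

This leaves open how short a deniable list can be for a typical input, and which tests make it shortest. We show that in large populations the list can be almost exact as long as the cap is well below the bound $D$ on the number of defectives. The unavoidable number of false positives grows as the cap approaches $D$. For exact counts it is nearly linear in $D$, however many tests are made.

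### 1.1 OUR CONTRIBUTION

Call the number of non-defective elements on the list its *overhead*. Our bounds use the parameters

$$g=D-\ell+1,\qquad \kappa=\frac Dg,\qquad \gamma=\frac{\log(g+1)}{\log(D+1)},\qquad \rho=\min\Big\{r\ge1:\binom{D+r-1}{D}\ge\delta\Big\}.$$

In the first two results, $D,\ell,\delta$ are fixed and $n\to\infty$.

**WINDOW algorithm.** We give a deterministic adaptive algorithm that is $\delta$-deniable on every input and has expected overhead $O(\kappa+\rho)$ (Theorem 1). It uses the defectives outside a chosen window to turn capped tests into binary tests inside the window. It then lets the defectives of each region share a few decoys.

**Lower bound for every cap.** Every $\delta$-deniable algorithm has expected overhead $\Omega(\gamma\kappa+\rho)$ (Theorem 2). We assume neither monotonicity nor a bound on the number of tests. For $\delta=1$ the two theorems give the following values, up to $o(1)$.

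| Feedback | Optimal expected overhead |
|---|---|
| binary, $\ell=1$ | $1$ |
| $\ell\le D/2$ | at most $5$ |
| $\ell\le D-D^{\varepsilon}$ | $\Theta_\varepsilon\big(D/(D-\ell+1)\big)$ |
| exact counts, $\ell=D$ | between $\Omega(D/\log D)$ and $O(D)$ |

**Exact counts in polynomial-size domains.** For $\ell=D\to\infty$ and $n\ge D^{1+\alpha}$, there is a threshold $D^{1-o(1)}$ with the following property (Theorem 3). For all but a $1/n$ fraction of the sets of size $D$, an overhead below the threshold means that at least half of the defectives have been *proved* defective.

## 2 RELATED WORK

Aldridge et al. (2019) survey group testing. Kowalski & Pajak (2021) and Klonowski et al. (2022) study how capped and more general feedback affects the number of tests needed for identification.

The closest work is Anonymous (2026), whose model we use. Its GROUPING algorithm has worst-case accuracy $\delta+1$ for binary feedback and at most $D+\delta$ for larger caps. We use that algorithm as a fallback on rare inputs.

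Other notions of privacy in group testing include secrecy against an eavesdropper (Cohen et al., 2016) and differential privacy (Gonen et al., 2025). The requirement that exact answers imply nothing certain about an individual comes from query auditing (Kleinberg et al., 2003; Kenthapadi et al., 2005). It also appears in the coin-weighing puzzles of Diaco & Khovanova (2015).

Several of our tools are known. The algorithm uses the packings of Rödl (1985) and the codes of Reed & Solomon (1960). The saving of order $1/g$ in the proof of Theorem 2 is inspired by the satisfiability coding lemma of Paturi et al. (1999). We need an entropy argument instead, because the tests are adaptive and the variables range over a large domain. Both lower bounds sample sets at a rate chosen to cover many elements exactly once, a standard device for unique coverage (Demaine et al., 2008).

## 3 Formal Model

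Let $N$ be a domain of $n$ elements. The ***admissible*** sets are those in $\mathcal S_D$, the family of subsets of size at most $D$. A ***$D$-set*** has exactly $D$ elements. For $1\le\ell\le D$, a query $Q\subseteq N$ returns $\min\{|Q\cap S|,\ell\}$.

An algorithm is a deterministic decision tree of queries, and $F(S)$ is its feedback vector on input $S$. The ***class***, ***list*** and ***overhead*** of $S$ are

$$A(S)=\{S'\in\mathcal S_D:F(S')=F(S)\},\qquad U(S)=\bigcup_{S'\in A(S)}S',\qquad r(S)=|U(S)|-|S|.$$

An ***alibi*** for $x$ is a member of $A(S)$ that omits $x$. An element of $S$ with no alibi is ***exposed***.

**Deniability.** The algorithm is $\delta$-deniable if, for every admissible $S$, every element of $U(S)$ has at least $\delta$ alibis.

**Accuracy.** The average-case accuracy is $\Delta=\mathbb E[|U(S)|/|S|]$, where $S$ is uniform over the nonempty admissible sets. The $D$-sets form a $1-O(D/n)$ fraction of these.

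Logarithms are binary unless written $\ln$, and $H$ denotes entropy. For $a,b\ge0$ let

$$\varphi(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},$$

with value $0$ if $ab=0$. This is $a+b$ times the entropy of a bit with odds $a:b$. The function $\varphi$ is nondecreasing, concave and homogeneous of degree one, hence superadditive. For positive integers $a,b$,

$$\frac{2^{\varphi(a,b)}}{\sqrt{8\min\{a,b\}}}\le\binom{a+b}{a}\le2^{\varphi(a,b)}\tag{1}$$

(MacWilliams & Sloane, 1977, Chapter 10).

## 4 WINDOW Algorithm

Throughout this section $D,\ell,\delta$ are fixed and $n\to\infty$. We use the following theorem of Rödl (1985). For fixed $c<k$ and $v\to\infty$, a $v$-element set has a family of $k$-subsets, called *blocks*, such that every $c$-subset lies in at most one block and a $1-o(1)$ fraction lie in exactly one.

**Setup.** Let $s=\rho$ if $\ell=1$, and $s=1+5\lceil(\rho-1)/\kappa\rceil$ otherwise. Fix a prime $b\ge D+s$. Let $h$ be the largest integer for which $q=\lfloor\sqrt{n/b^h}\rfloor-1$ is at least $\log\log n$. Then $q=O(\log\log n)$.

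Form $q^2$ disjoint *cells* of size $b^h$, arranged in a row of $q$ *segments* with $q$ cells each. The rest of the domain, called the *remainder*, has between $b^h$ and $O(n/q)$ elements. A $D$-set is *typical* if it avoids the remainder and has at most one element in each segment. A $1-o(1)$ fraction of the admissible sets are typical.

A *window* is a set $Y$ whose complement has been queried with answer $\ell-1$. For $Q\subseteq Y$, the query $(N\setminus Y)\cup Q$ then returns $\ell-1$ if and only if $Q\cap S=\emptyset$. So binary tests are available inside a window.

**Algorithm.**

*Phase 1: windows.* If $\ell=1$, tests are already binary. Treat all segments as one *region*, assign it the count $c=D$, and go to Phase 2.

Otherwise, a *scan* builds a set by adding consecutive segments, querying its complement after each addition, until the answer drops below $\ell$. Make $\lfloor\kappa\rfloor$ successive scans from the left, each starting after the previous one ends. Make one more scan from the right end. Mark the last segment of each scan. If no typical set gives these answers, go to the fallback.

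For a typical set, each scan yields a window with exactly $g$ defectives. The marked segments hold the defectives of ranks $g,2g,\dots,\lfloor\kappa\rfloor g$ and $D-g+1$. The *regions* are the marked segments and the maximal runs of unmarked segments. There are at most $2\lfloor\kappa\rfloor+3$ regions. Each lies in a window, since $D-g+1\le\lfloor\kappa\rfloor g$. The ranks determine how many elements a typical set has in each region. Assign this count $c\le g$ to the region. The counts sum to $D$.

*Phase 2: blocks.* In each region with $c\ge1$, take a Rödl family on its cells with blocks of size $c+s$. For every block, make a binary test on the region minus that block. If exactly one test is negative, *retain* the cells of its block. Otherwise go to the fallback.

Call a set *spread* if it is obtained by choosing, in each such region, $c$ retained cells and one element from each. Go to the fallback unless the admissible sets consistent with all answers so far are exactly the spread sets.

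*Phase 3: refinement.* Repeat the following $h$ times in each region with $c\ge1$. Label the retained cells by distinct elements of $\mathbb F_b$, and split each into $b$ equal parts labelled by $\mathbb F_b$. For every polynomial of degree less than $c$, make a binary test on the union of the parts off its graph. Replace the retained cells by the parts on the graph whose test is negative.

*Fallback.* Cut each cell and the remainder into groups of size between $D+\delta$ and $2(D+\delta)$. Use binary search to find the groups that meet $S$ and clear all others.

**Number of tests.** Phases 1 and 2 use $q^{O(1)}=o(\log n)$ tests. Phase 3 and the fallback use $O(\log n)$ tests. The constants depend on $D$ and $\delta$.

**Theorem 1.** *Fix $\ell\le D$ and $\delta$, and let $n\to\infty$. Algorithm* WINDOW *is $\delta$-deniable on $\mathcal S_D$, uses $O(\log n)$ tests, and has average-case accuracy at most $1+(R+o(1))/D$, where $R=30\kappa+25\rho$. One may take $R=2\lfloor\kappa\rfloor+3$ if $\delta=1$, and $R=\rho$ if $\ell=1$.*

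*Proof.* *Step 1: the fallback is deniable.* On a run that reaches the fallback, every query is a union of groups. Replacing a defective element by any of the at least $\delta$ non-defective members of its group preserves all answers. This is the argument of Anonymous (2026). The overhead of such a run is at most $2D(D+\delta)$.

*Step 2: the fallback has probability $o(1)$.* Fix marks produced by a typical set, and consider all $D$-sets with the assigned counts in the regions. Each has $g$ elements in every window, and $g-1$ in the window minus its last segment. So they all give the same answers in Phase 1. These families are disjoint for different Phase 1 answers and together contain every typical set. It therefore suffices to consider a uniform member $S$ of one family. For $\ell=1$ there is a single family.

Call a block *good* if each of its $(c-1)$-subsets also lies in another block. In a region of $v\ge q$ cells, at most $\binom v{c-1}$ blocks are not good. Hence, with probability $1-o(1)$, in every region with $c\ge1$ the set $S$ occupies $c$ distinct cells of a good block. That block gives the only negative test in its region.

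In each such region, a consistent set lies inside this block and inside no other block. It therefore meets at least $c$ retained cells. The counts sum to $D$, so every consistent admissible set is spread. Conversely, every spread set gives the same answers in Phases 1 and 2. Thus the run enters Phase 3.

*Step 3: refinement preserves the structure.* In a region, a spread set specifies $c$ points of $\mathbb F_b^2$ with distinct first coordinates. Exactly one polynomial of degree less than $c$ passes through them, so exactly one test is negative. After the round, the consistent sets are exactly the spread sets for the new cells.

At the end, each region with $c\ge1$ retains $c+s$ elements, and the class consists of all choices of $c$ elements per region. The overhead is at most $s$ times the number of regions. This gives the three stated values of $R$, since

$$s(2\lfloor\kappa\rfloor+3)\le(6+5\rho/\kappa)\cdot5\kappa.$$

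Together with Steps 1 and 2, it proves the accuracy bound.

*Step 4: Phase 3 is deniable.* Every listed element has at least $\prod\binom{c+s-1}{c}$ alibis, where the product is over regions. If $\ell=1$ or $\rho=1$, this is at least $\delta$ by the definition of $\rho$.

Otherwise put $t=\lceil(\rho-1)/\kappa\rceil$ and $f(c)=\binom{c+5t}{c}$. The sequence $f$ is log-concave with $f(0)=1$, so $f(c)\ge f(g)^{c/g}$ for $c\le g$. The product is therefore at least $f(g)^\kappa$. By (1),

$$f(g)=\binom{g+t}{g}\prod_{i=1}^g\frac{5t+i}{t+i}\ge\binom{g+t}{g}\,3^{\min\{g,t\}}\ge2^{\varphi(g,t)}.$$

Hence $f(g)^\kappa\ge2^{\varphi(D,\rho-1)}\ge\binom{D+\rho-1}{D}\ge\delta$. □

## 5 Lower Bounds

Both bounds rest on one idea. An alibi gives the same answers as $S$, so the elements it adds carry information about the defectives it removes. If few non-defective elements supplied alibis for all the defectives, the feedback vector would have a description that is too short.

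**Theorem 2.** *Fix $\ell\le D$ and take any algorithm for each $n$. As $n\to\infty$, only an $o(1)$ fraction of the $D$-sets $S$ have no exposed element and satisfy $r(S)<2^{-13}\gamma\kappa$. If the algorithms are $\delta$-deniable for a fixed $\delta$, then only an $o(1)$ fraction satisfy $r(S)<\rho$.*

*Proof.* See Appendix B. □

**Theorem 3.** *For every $\alpha>0$ there is a constant $C$ such that the following holds for $\ell=D\ge C$ and $n\ge D^{1+\alpha}$. Put*

$$r_0=\frac{D}{C\ln D}\exp\Big(-\frac{C\ln D}{\sqrt{\ln n}}\Big).$$

*For any algorithm, at most a $1/n$ fraction of the $D$-sets $S$ have both $r(S)\le r_0$ and fewer than $D/2$ exposed elements.*

*Proof.* See Appendix C. □

Here $r_0=D^{1-o(1)}$ as $D\to\infty$, and $r_0=\Omega(D/\log D)$ when $\ln n\ge\ln^2D$.

**Corollary 4.** *Fix $\ell\le D$ and $\delta$. Let $\Delta^*$ be the best average-case accuracy of a $\delta$-deniable algorithm. As $n\to\infty$,*

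$$\max\{\rho,\,2^{-13}\gamma\kappa\}-o(1)\ \le\ D(\Delta^*-1)\ \le\ 30\kappa+25\rho+o(1).$$

*For $\ell=1$, $D(\Delta^*-1)\to\rho$. If $\ell\le D-D^\varepsilon$ with $\varepsilon>0$, the two bounds differ by a factor $O(1/\varepsilon)$.*

*Proof.* Combine Theorems 1 and 2. If $\ell\le D-D^\varepsilon$, then $g+1\ge(D+1)^\varepsilon$, so $\gamma\ge\varepsilon$. □

## 6 Conclusions, Limitations and Future Work

In large populations, the average cost of deniability is governed by the distance between the cap and the number of defectives. Tests that saturate early let many defectives share one decoy. With exact counts and $\ln n\ge\ln^2D$, a deniable algorithm needs at least one decoy for every $O(\log D)$ defectives on average. Appendix A lists what remains open.

## A Appendix: Limitations and Future Work

1. **The logarithmic gap.** When $g=D^{o(1)}$, our bounds do not match in general. We do not know whether exact counts force overhead $\Omega(D)$. The loss comes from the unique-coverage step. By Clifton & Huang (2019), there are families of $k$ sets for which every real combination of their indicators equals $1$ on only an $O(1/\log k)$ fraction of their union. So that step cannot be improved for arbitrary set systems.

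2. **Size of the domain.** Theorems 1 and 2 keep $D$ fixed as $n$ grows. Theorem 3 covers polynomial-size domains for exact counts only. None of the results covers constant prevalence.

3. **Efficiency.** The constant in the $O(\log n)$ test bound is at least exponential in $g$. WINDOW is deniable on every input, but its small overhead is guaranteed only on average. We have not optimized numerical constants.

## B Appendix: Proof of Theorem 2

*Step 1: fixing the pattern of alibis.* Let $r$ be a constant. A class whose list has $D+r$ elements contains at most $\binom{D+r}{r}$ $D$-sets. Only $O(n^{D-1})$ classes contain a set of size less than $D$. So we may discard the $D$-sets of overhead $r$ that lie in such classes. In any remaining $D$-set of overhead $r$, an element has at most $\binom{D+r-1}{D}$ alibis. This proves the second claim.

Suppose the first claim fails. Then there is an integer $r<2^{-13}\gamma\kappa$ such that, for infinitely many $n$, $\Omega(n^D)$ remaining $D$-sets have overhead $r$ and no exposed element. For each of them, list $S$ as $x_1,\dots,x_D$ and $U(S)\setminus S$ as $z_1,\dots,z_r$. For each $i\in[D]$ choose an alibi for $x_i$, written

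$$P_i=\big(S\setminus\{x_j:j\in M_i\}\big)\cup\{z_j:j\in B_i\},\qquad i\in M_i.$$

The number of possible patterns $(M_i,B_i)_{i\in[D]}$ does not depend on $n$. Fix the most frequent pattern, and let $S$ be uniform among the sets having it. Each class contains $O(1)$ of these sets, so

$$H(F(S))\ge D\log n-O(1).\tag{2}$$

*Step 2: random groups.* Put $\omega=\lfloor\sqrt g\rfloor+1$, $w=8\omega$ and $p=1/(8w)$. Then $g+1\le\omega^2\le4g$. Since $w\ge16$, we also have $2^{-w}\le p^2$.

The *degree* of $j\in[D]$ is the number of sets $M_i$ containing it, and lies between $1$ and $D$. At most $1+\log D/\log\omega\le3/\gamma$ intervals $[\omega^t,\omega^{t+1})$ cover this range. So there is an integer $d$ such that the set $\mathcal B$ of indices with degree in $[d,\omega d)$ has size $m\ge\gamma D/3$. For each $j\in\mathcal B$, designate $d$ of the indices $i$ with $j\in M_i$ as its *owners*.

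Independently of $S$, form $\Lambda\subseteq[D]$ by including each index independently with probability $\theta=1/(2\omega d)$. For $i\in\Lambda$, let the *group* $G_i$ consist of those $j\in\mathcal B$ that are owned by $i$ and lie in no other $M_{i'}$ with $i'\in\Lambda$. The groups are disjoint, $G_i\subseteq M_i$, and $M_i$ meets no other group. Their total size $G$ satisfies

$$\mathbb E\,G\ge m\,d\theta(1-\theta)^{\omega d}\ge\frac m{4\omega}=16pm.\tag{3}$$

Let $Z_0$ be the tuple of all $z_j$ and all $x_j$ with $j\notin\mathcal B$. Let $Z$ be the tuple of all $z_j$ and all $x_j$ with $j$ in no group. For $I\subseteq\Lambda$, let $O_I$ consist of $Z$ and all $x_j$ in groups $G_i$ with $i\notin I$. Thus $I$ indexes the hidden groups. All entropies below are taken over $S$, with $\Lambda$ and $I$ fixed.

*Step 3: what the visible elements reveal.* Consider a node $\nu$ of the decision tree reached by $S$. Let $T$ be the *complement* of its query, and let $y=|T\cap S|$. The answer is $D-\max\{y,g-1\}$. Call $S$ *exact* at $\nu$ if $y\ge g$, and *saturated* otherwise.

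Write $y=y_0+\sum_{i\in\Lambda}y_i$, where $y_i$ counts the $j\in G_i$ with $x_j\in T$. Put

$$k_i=|\{j\in B_i:z_j\in T\}|-|\{j\in M_i\setminus G_i:x_j\in T\}|.$$

The numbers $y_0$ and $k_i$ depend only on the *state* $\sigma=(\nu,Z)$. We have $|T\cap P_i|=y-y_i+k_i$. Each $P_i$ is a $D$-set with the same answers as $S$. Hence, for all $i\in\Lambda$,

$$S\text{ exact}\ \Rightarrow\ y_i=k_i,\qquad\qquad S\text{ saturated}\ \Rightarrow\ y-y_i+k_i<g.\tag{4}$$

In particular, a state admits only one exact answer. The chain rule therefore gives $H(F(S)\mid O_I)=\sum_\sigma e_\sigma(I)$, where

$$e_\sigma(I)=\sum_o\varphi\big(\Pr[\nu,\text{ exact},\,O_I=o],\ \Pr[\nu,\text{ saturated},\,O_I=o]\big).$$

Here $\nu$ denotes the event of reaching that node, and $o$ ranges over values extending the value of $Z$ in $\sigma$. By superadditivity, $e_\sigma(I)$ is nondecreasing in $I$.

Call $J\subseteq\Lambda$ *sufficient* for $\sigma$ if $y_0+\sum_{i\in J}k_i\ge g$. For a saturated $S$, let $\Gamma=\{i\in\Lambda:y_i\ne k_i\}$.

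**Claim.** *Suppose a saturated $S$ and an exact $S'$ reach $\nu$ with the same value of $O_I$. Then $\Gamma\subseteq I$, $|\Gamma|\ge2$, and $|\Gamma\cap J|\ge2$ for every sufficient $J$.*

For $i\notin I$, the two sets have the same $y_i$, which equals $k_i$ by (4). So $\Gamma\subseteq I$. Now let $J$ be sufficient. If $\Gamma\cap J=\emptyset$, then $y\ge g$. If $\Gamma\cap J=\{i\}$, then $y-y_i+k_i\ge g$. Both are impossible for a saturated set. Finally, $\Lambda$ itself is sufficient because $S'$ is exact. This proves the claim.

Call a state *narrow* if it has a sufficient set of size at most $w$, and *wide* otherwise. From now on, let $I$ contain each member of $\Lambda$ independently with probability $p$.

*Step 4: narrow states.* Fix $\Lambda$, and let $I'$ be sampled from $\Lambda$ at rate $4p=1/(2w)$. Let $\sigma$ be narrow, with a sufficient set $J$ of size at most $w$. By the claim, $e_\sigma$ vanishes on sets that meet $J$ in fewer than two indices.

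Raising the sampling rate outside $J$ from $p$ to $4p$ can only increase the expectation of $e_\sigma$. Inside $J$, any given subset of size at least two is at most

$$\tfrac1{16}(1-4p)^{-w}\le\tfrac18$$

times as likely at rate $p$ as at rate $4p$. Thus $\mathbb E\,e_\sigma(I)\le\frac18\mathbb E\,e_\sigma(I')$. Given $O_{I'}$, the feedback is determined by the hidden elements, whose expected number is $4pG$. Therefore

$$\mathbb E_I\sum_{\sigma\text{ narrow}}e_\sigma(I)\le\tfrac18\,\mathbb E_{I'}H(F(S)\mid O_{I'})\le\tfrac12\,pG\log n.\tag{5}$$

*Step 5: wide states.* Fix a node $\nu$ and a value of $Z_0$. Let $a$ and $b$ be the probabilities that $S$ has this value, reaches $\nu$, and is exact or saturated there, respectively. They do not depend on $\Lambda$ or $I$.

Let $a^*$ be the part of $a$ coming from sets whose state is wide. Let $b^*$ be the part of $b$ coming from sets with $\Gamma\subseteq I$ and $|\Gamma|\ge2$. By the claim and superadditivity, the wide states extending $(\nu,Z_0)$ contribute at most $\varphi(a^*,b^*)$.

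The set $\Gamma$ does not depend on $I$, so $\mathbb E\,b^*\le p^2b$.

For an exact $S$, fix $g$ indices $j$ with $x_j\in T$. Those in $\mathcal B$ have at most $gd$ owners in total. By (4), the owners that fall in $\Lambda$ form a sufficient set. Their number is binomial with mean at most $g/(2\omega)\le w/6$. By the Chernoff bound, it exceeds $w$ with probability at most $2^{-w}\le p^2$. So $\mathbb E\,a^*\le p^2a$.

Jensen's inequality and homogeneity give $\mathbb E\,\varphi(a^*,b^*)\le p^2\varphi(a,b)$. By the chain rule, the sum of $\varphi(a,b)$ over all $(\nu,Z_0)$ is at most $H(F(S)\mid Z_0)\le m\log n$. Hence

$$\mathbb E_{\Lambda,I}\sum_{\sigma\text{ wide}}e_\sigma(I)\le p^2m\log n.\tag{6}$$

*Step 6: conclusion.* On average, $O_I$ consists of $D+r-p\,\mathbb EG$ elements. By (3), (5) and (6),

$$H(F(S))\le\mathbb E\big[H(O_I)+H(F(S)\mid O_I)\big]\le\Big(D+r-\tfrac p2\,\mathbb EG+p^2m\Big)\log n\le(D+r-7p^2m)\log n.$$

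Comparing with (2) and letting $n\to\infty$ gives

$$r\ge7p^2m\ge\frac{7}{2^{14}g}\cdot\frac{\gamma D}{3}>2^{-13}\gamma\kappa,$$

a contradiction. □

## C Appendix: Proof of Theorem 3

Constants in this proof may depend on $\alpha$, and $D$ is sufficiently large. Call a class *bad* if it contains a $D$-set with overhead at most $r_0$ and fewer than $D/2$ exposed elements. We assign to the bad classes distinct integer vectors of large weight, and then bound the total weight.

*Step 1: weights.* Put $p=D/(n-D)$, $\lambda=\ln(1/p)=\Theta(\ln n)$ and $J=\lceil\log D\rceil=O(\lambda)$. For $0\le j\le J$ define

$$a_j=\frac{16}{\sqrt\lambda}\Big(1+\frac{16}\lambda\Big)^j,\qquad W_j=e^{a_0+\dots+a_{j-1}},\qquad b_j=\ln\big((J+1)W_j\big),\qquad\tau_j=De^{-b_j}.$$

Summing the geometric series gives $\ln W_j=\lambda a_j/16-\sqrt\lambda$. Since $\ln(J+1)\le\sqrt\lambda$, we obtain

$$b_j\le\lambda a_j/16=O(\sqrt\lambda),\qquad \ln W_J=O(J/\sqrt\lambda).\tag{7}$$

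Set $m_j(0)=1$, $m_j(1)=p$, and $m_j(v)=pe^{-b_j}(1+|v|)^{-2}$ for every other integer $v$. The weight of $u\in\mathbb Z^N$ is $\mu_j(u)=\prod_xm_j(u_x)$. Since $np/(1+p)=D$,

$$\sum_u\mu_j(u)\le(1+p+2pe^{-b_j})^n\le(1+p)^ne^{2\tau_j}.\tag{8}$$

*Step 2: vectors that identify a class.* Take a bad class and a $D$-set $S$ witnessing this. Choose one alibi for each unexposed element of $S$. At scale $j$, sample each of these at most $D$ alibis independently with probability $2^{-j}$, and put

$$u=\mathbf 1_S+\sum_{P\text{ sampled}}(\mathbf 1_P-\mathbf 1_S).$$

The feedback is an exact count, so $\sum_{x\in Q}u_x=|Q\cap S|$ for every query $Q$ in the run on $S$. Answering queries by these sums reproduces that run. Thus $u$ determines the class.

*Step 3: some scale gives a heavy vector.* For $x\in S$, let $d_x$ be the number of chosen alibis that omit $x$, and let $N_x$ be the number of sampled ones that do. Then $u_x=1-N_x$, and

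$$f_j(x):=\ln\frac{m_j(u_x)}p=\begin{cases}0&\text{if }N_x=0,\\ \lambda&\text{if }N_x=1,\\ -b_j-2\ln N_x&\text{if }N_x\ge2.\end{cases}$$

If $d_x=0$, then $f_j(x)=0$. Otherwise let $i=\lceil\log d_x\rceil\le J$.

For $j\ge i$, the mean $\eta=d_x2^{-j}$ of $N_x$ is at most $1$, and $\Pr[N_x=1]\ge\eta/e$. By (7),

$$\mathbb Ef_j(x)\ge\eta(\lambda/e-b_j-2)\ge\eta\lambda/3.$$

This is nonnegative, and it is at least $\lambda/6$ for $j=i$.

For $j<i$, Jensen's inequality gives

$$\mathbb Ef_j(x)\ge-b_j-2\ln(1+2^{i-j})\ge-b_j-3(i-j).$$

We have $W_ja_j\le W_{j+1}-W_j$ and $W_j\le W_ie^{-a_0(i-j)}$. Also $\sum_{h\ge1}he^{-a_0h}\le a_0^{-2}$. Together with (7), these give

$$\sum_{j<i}W_j\big(b_j+3(i-j)\big)\le\frac{\lambda W_i}{16}+\frac{3\lambda W_i}{256}\le\frac{\lambda W_i}{12}.$$

Consequently $\sum_jW_j\,\mathbb Ef_j(x)\ge\lambda W_i/12\ge\lambda/12$. At least $D/2$ elements have $d_x\ge1$. So for some scale $j$ and some sample,

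$$\sum_{x\in S}f_j(x)\ge\frac{\lambda D}{24(J+1)W_j}=\frac{\lambda\tau_j}{24}.$$

Outside $S$, the vector $u$ has at most $r_0$ nonzero entries. They lie in $[1,D]$, so each has weight at least $n^{-4}$. Hence

$$\mu_j(u)\ge p^D\,n^{-4r_0}\,e^{\lambda\tau_j/24}.\tag{9}$$

*Step 4: counting.* By Step 2, distinct bad classes receive distinct vectors. So (8) and (9) bound the number of bad classes at each scale. A bad class contains at most $n^{r_0}$ $D$-sets. Moreover $\binom nDp^D\ge(1+p)^n/(n+1)$, because $D$ is a mode of the binomial distribution with parameters $n$ and $D/n$. The fraction of $D$-sets in bad classes is therefore at most

$$(n+1)\,n^{5r_0}\sum_{j=0}^Je^{(2-\lambda/24)\tau_j}\le(n+1)(J+1)\,n^{5r_0}\,e^{-\lambda\tau_J/25}.$$

By (7),

$$\tau_J\ge\frac D{J+1}\exp\Big(-O\Big(\frac{\ln D}{\sqrt{\ln n}}\Big)\Big),$$

which tends to infinity with $D$. Taking $C$ large makes $r_0$ an arbitrarily small constant fraction of $\tau_J$. Since $\lambda=\Theta(\ln n)$, the fraction of $D$-sets in bad classes is then at most $1/n$. □
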